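# Skew-symmetric regularization can outperform all convex regularizations: the sharp exponent and an application to Becker's household theory

Claude

*Autonomous unpublished manuscript*

**Abstract** Regularization makes the solution of an equilibrium problem less sensitive to the data, at the price of a bias. The product of bias and sensitivity does not depend on the regularization parameter. For monotone problems on a compact convex subset of $\mathbb R^m$ with an arbitrary norm, we compare the least product attainable with convex penalties to the least product attainable with skew-symmetric regularizers. We prove that the largest ratio of the two, over all sets and norms, lies between $c\sqrt m/\log^2m$ and $32\sqrt m$, where $c>0$ is absolute. The lower bound is obtained on a random polytope, normed by a maximum of Euclidean block norms. The upper bound limits the advantage of any solution rule over convex regularization. We also give an explicit regularizer on a simplex with nested categories and apply it to Becker's model of time allocation.

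**Keywords** Equilibrium problem · Skew-symmetric regularization · Strongly monotone operator · Stability · Martingale · Household behavior

## 1 Introduction

Let $K\subset\mathbb R^m$ be compact and convex, with more than one point. We consider bifunctions $F:K\times K\to\mathbb R$ such that, for all $x,y\in K$,

- (P1) $F(x,x)=0$;
- (P2) $F(\cdot,y)$ is upper semicontinuous;
- (P3) $F(x,\cdot)$ is convex and lower semicontinuous;
- (P4) $F(x,y)+F(y,x)\le0$.

The monotone equilibrium problem asks for $x\in K$ with $F(x,y)\ge0$ for every $y\in K$. Convex minimization, convex–concave saddle problems and monotone variational inequalities have this form; see Blum and Oettli (1994).

Solutions may jump under arbitrarily small changes of $F$, and the usual remedy is to add a regularizing term. Moudafi (1999) and Iusem and Sosa (2010) used a quadratic term, Burachik and Kassay (2012) a Bregman term, and Bento et al. (2016) a proximal distance. Once its centre is fixed, each of these terms derives from a convex function. Oliveira et al. (2013) allowed a strongly monotone bifunction. Cruz Neto et al. (2022) unified these proposals through the problem of finding $x\in K$ with
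$$F(x,y)+\lambda\big(\varphi(x,y)-\varphi(x,x)\big)\ge0,\qquad\forall y\in K,\tag{1}$$
where $\lambda>0$ and $\varphi$ is skew-symmetric in the sense of Antipin (1996). Their class contains $\varphi(x,y)=\langle T(x),y\rangle$ for every continuous strongly monotone operator $T$, whether or not $T$ is a gradient. They proved existence and convergence results, but did not examine whether the larger class achieves anything that convex functions cannot.

To make this question precise, fix a norm on $\mathbb R^m$. The *bias* of (1) is the largest violation of the original equilibrium condition by a regularized solution. The *sensitivity* is the Lipschitz constant of that solution as a function of $F$. The bias is proportional to $\lambda$ and the sensitivity to $1/\lambda$, so their product measures the regularizer itself. For convex penalties, analogous products govern smoothing methods (Nesterov 2005; Beck and Teboulle 2012). Let $\kappa_{\rm skew}$ and $\kappa_{\rm conv}$ be the infima of the product over skew-symmetric and over convex regularizers.

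This work has two aims. The first is to find how far apart these quantities can be. We prove that, for $m\ge4$,
$$\frac{\sqrt m}{10^6\,(\log_2m)^2}\ \le\ \sup_{K,\ \|\cdot\|}\ \frac{\kappa_{\rm conv}}{\kappa_{\rm skew}}\ \le\ 32\sqrt m.\tag{2}$$
Thus skew-symmetric regularization can gain a power of the dimension, and the exact exponent is $1/2$. In our example a smooth strongly monotone operator has product $O(\log^2m)$ over all monotone problems. Every convex penalty has product at least of order $\sqrt m$, already on linear problems. A non-Euclidean norm is necessary for such a gap. The second aim is to interpret the phenomenon in Becker's (1965) household model, where regularizers that are not gradients represent experience-dependent costs.

The convex side of the comparison is well understood. Pisier (1975) characterized uniform convexity by martingale inequalities, and Srebro et al. (2011) extended his method to an arbitrary pair of a symmetric convex set and a norm. These inequalities are stronger than their analogues for independent signs; see Pisier and Xu (1987). We use the weaker inequalities for the upper bound in (2), but they do not supply the regularizer needed for the lower bound. Kernels that are not gradients occur in the resolvents of Bauschke et al. (2008) and Bùi and Combettes (2020). They also occur in Vyas and Bullins (2026), where the failure to be a gradient enters as an error term. To our knowledge, no gain of polynomial order over all convex regularizers has been reported.

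Section 2 contains the definitions. Section 3 bounds the performance of convex regularization from both sides. Section 4 constructs an explicit operator on a tree, and Section 5 transfers it to low dimension and proves (2). Section 6 treats the household model, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the chosen norm, $\|\cdot\|_*$ for its dual and $|\cdot|$ for the Euclidean norm. The diameter of $K$ in $\|\cdot\|$ is $D$. Let $\mathcal F$ be the class of bifunctions satisfying (P1)–(P4), and put
$$d(F,G)=\sup_{x\ne y}\frac{|F(x,y)-G(x,y)|}{\|x-y\|}.$$
The *linear problem* $F_u(x,y)=\langle u,x-y\rangle$ is that of maximizing $\langle u,\cdot\rangle$ over $K$. Clearly $d(F_u,F_v)\le\|u-v\|_*$.

**Theorem 1** (Fan 1972) *If $F$ satisfies (P1)–(P3) on a nonempty compact convex set, then its equilibrium problem has a solution.*

**Definition 1** A *skew-symmetric regularizer* is a function $\varphi:K\times K\to\mathbb R$ such that

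- (A1) $\varphi(x,x)-\varphi(x,y)-\varphi(y,x)+\varphi(y,y)\ge0$ for all $x,y\in K$;
- (A2) $\varphi(x,\cdot)$ is convex for all $x\in K$;
- (A3) $\varphi$ is continuous.

It is a *convex regularizer* if $\varphi(x,y)=h(y)-h(x)$ for a continuous convex function $h$ on $K$.

By Theorem 1, problem (1) is solvable for every $F\in\mathcal F$.

**Definition 2** Take $\lambda=1$ in (1). The *bias* $\alpha(\varphi)$ is the supremum of $-F(x,y)$ over $F\in\mathcal F$, solutions $x$ of (1), and $y\in K$. The *sensitivity* $\sigma(\varphi)$ is the least $\sigma$ such that
$$\|x-x'\|\le\sigma\,d(F,G)$$
whenever $x,x'$ solve (1) for $F,G\in\mathcal F$ with $d(F,G)<\infty$. We set $\kappa(\varphi)=\alpha(\varphi)\sigma(\varphi)$, with value $+\infty$ if either factor is infinite. The infima of $\kappa$ over the two classes of Definition 1 are $\kappa_{\rm skew}\le\kappa_{\rm conv}$.

Since $\mathcal F$ is a cone, $\alpha(\lambda\varphi)=\lambda\alpha(\varphi)$ and $\sigma(\lambda\varphi)=\sigma(\varphi)/\lambda$. The next estimate is standard.

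**Proposition 1** *In each of the following cases, $\alpha(\varphi)\le S$ and $\sigma(\varphi)\le1$.*

(i) *$\varphi(x,y)=\langle T(x),y\rangle$, where $T$ is continuous and, for all $x,y\in K$,*
$$\langle T(x)-T(y),x-y\rangle\ge\|x-y\|^2,\qquad\langle T(x),y-x\rangle\le S.\tag{3}$$

(ii) *$\varphi(x,y)=h(y)-h(x)$, where $h$ is continuous, $\max h-\min h\le S$ and, for all $x,y\in K$ and $p\in[0,1]$,*
$$h((1-p)x+py)\le(1-p)h(x)+ph(y)-\tfrac12p(1-p)\|x-y\|^2.\tag{4}$$

*Proof* The bound on the bias is immediate from (1). Let $x,x'$ be solutions for $F,G$. In case (i), test each inequality at the other solution and add. This gives
$$\|x-x'\|^2\le F(x,x')+G(x',x)\le G(x',x)-F(x',x)\le d(F,G)\|x-x'\|.$$
In case (ii), test (1) at $x+p(x'-x)$ and let $p\downarrow0$. By (P1), (P3) and (4),
$$F(x,x')+h(x')-h(x)\ge\tfrac12\|x-x'\|^2.$$
Adding the corresponding inequality for $G$ gives the same conclusion. □

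The first inequality in (3) is the strong skew-symmetry condition (A4) of Cruz Neto et al. (2022), with modulus one in the chosen norm.

**Definition 3** A map $M:\mathbb R^m\to K$ is an *$(\alpha,\sigma)$-response* if, for all $u,v\in\mathbb R^m$ and $y\in K$,
$$\langle u,y-M(u)\rangle\le\alpha,\qquad\|M(u)-M(v)\|\le\sigma\|u-v\|_*.$$
It is a *gradient response* if $M=\nabla\Phi$ for some function $\Phi$.

A regularizer with $\kappa(\varphi)<\infty$, applied to the linear problems, defines an $(\alpha(\varphi),\sigma(\varphi))$-response.

**Example 1** Suppose that a response $M(u)$ always maximizes $\langle u,\cdot\rangle-h$ over $K$, for some $h:K\to(-\infty,+\infty]$ that is not identically $+\infty$. If $\Phi(u)$ is the maximal value, then
$$\langle M(u),v-u\rangle\le\Phi(v)-\Phi(u)\le\langle M(v),v-u\rangle.$$
Since $M$ is continuous, $M=\nabla\Phi$. This covers convex regularizers and barriers. It also covers $\varphi(x,y)=\langle\nabla h(x),y-x\rangle$ with $h$ convex, and hence the quadratic, Bregman and proximal-distance terms with a fixed centre.

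We finish with notation for trees. Fix $L\ge2$ and put
$$\Omega=\{-1,+1\}^L,\qquad\ell=\lfloor\log_2L\rfloor+1.$$
For $0\le j\le L$, the *level* $\mathcal T_j$ is the set of sign words of length $j$. These words are called *nodes*, and the nodes of length less than $L$ are *internal*. An internal node $I$ has children $I+$ and $I-$. The prefix of length $j$ of $\omega\in\Omega$ is $\omega|j$.

We identify a node $I$ with the set of elements of $\Omega$ that extend it. Its indicator is $\mathbf 1_I$, and $v(I)=\langle\mathbf 1_I,v\rangle$ for $v\in\mathbb R^\Omega$. The probability simplex in $\mathbb R^\Omega$ is $\Delta$.

## 3 Bounds for convex regularization

We first show that no solution rule improves on convex regularization by more than a factor of order $\sqrt m$. The proof uses Gaussian smoothing, as in Abernethy et al. (2014), with the covariance chosen by John's theorem.

**Theorem 2** *If an $(\alpha,\sigma)$-response exists, then $D^2\le16\alpha\sigma$ and*
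$$\kappa_{\rm conv}\le8D\sqrt{m\alpha\sigma}\le32\sqrt m\,\alpha\sigma.$$
*In particular, $\kappa_{\rm skew}\ge D^2/16$ and*
$$\kappa_{\rm conv}\le8D\sqrt{m\,\kappa_{\rm skew}}\le32\sqrt m\,\kappa_{\rm skew}.\tag{5}$$

*Proof* Let $M$ be the response. Choose $y,y'\in K$ and $w$ with $\|w\|_*=1$ and $\langle w,y-y'\rangle=D$. For every $t>0$,
$$D\le\frac{2\alpha}t+\langle w,M(tw)-M(-tw)\rangle\le\frac{2\alpha}t+2\sigma t.$$
Hence $D\le4\sqrt{\alpha\sigma}$.

Apply the theorem of John (1948) to the dual unit ball. After a linear change of coordinates, it gives $|u|\le\|u\|_*$ for all $u$. It also gives finitely many vectors $w_i$ with $\|w_i\|_*=1$, and weights $\mu_i\ge0$ of sum one, such that $\sum_i\mu_iw_iw_i^{\top}=\mathrm{Id}/m$. Let $\gamma_i$ be independent standard normal variables, and put
$$g=\sum_i\sqrt{\mu_i}\,\gamma_iw_i,\qquad g^i=g-\sqrt{\mu_i}\,\gamma_iw_i.$$
Since $\gamma_i$ is independent of $g^i$,
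$$\mathbb E\langle g,M(tg)\rangle=\sum_i\sqrt{\mu_i}\,\mathbb E\big[\gamma_i\langle w_i,M(tg)-M(tg^i)\rangle\big]\le\sigma t.$$
Let $V(u)=\max_{y\in K}\langle u,y\rangle$. Then $\mathbb EV(g)\le\alpha/t+\sigma t$ for every $t>0$. So the standard Gaussian vector $Z=\sqrt m\,g$ satisfies $\mathbb EV(Z)\le2\sqrt{m\alpha\sigma}$.

Put $\Phi(u)=\mathbb EV(u+DZ)$ and $S=2D\sqrt{m\alpha\sigma}$. The function $\Phi$ is convex, and $V\le\Phi\le V+S$. Moreover $\nabla\Phi(u)=\mathbb E\nabla V(u+DZ)$, where $\nabla V$ exists almost everywhere and takes values in $K$. The laws of $u+DZ$ and $v+DZ$ are at total variation distance at most $|u-v|/(2D)$. Since $K$ has diameter $D$, it follows that
$$\|\nabla\Phi(u)-\nabla\Phi(v)\|\le\|u-v\|_*.$$
The conjugate of a convex function with this Lipschitz property satisfies (4); see Zălinescu (2002, Sect. 3.5). Also $-S\le\Phi^*\le0$ on $K$.

Finally, fix $c$ in the relative interior of $K$ and let $h(x)=4\Phi^*((x+c)/2)$. This function is continuous on $K$, satisfies (4), and has oscillation at most $4S$. Proposition 1 completes the proof. □

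**Remark 1** For the Euclidean norm, $h(x)=|x-c|^2/2$ with $c\in K$ gives $\kappa_{\rm conv}\le D^2/2\le8\kappa_{\rm skew}$. In that case Tikhonov's regularizer is optimal up to a constant.

The obstruction to convex regularization is a deep binary tree in $K$. This is the classical martingale obstruction of Pisier (1975); compare Littlestone (1988) and Srebro et al. (2011). The following version needs no convexity of $\Phi$.

**Lemma 1** *Let $\beta>0$. Suppose there are points $k_\omega\in K$, for $\omega\in\Omega$, and vectors $w_I$ with $\|w_I\|_*\le1$, for internal nodes $I$, such that*
$$\omega_{j+1}\langle w_{\omega|j},k_\omega\rangle\ge\beta\qquad(\omega\in\Omega,\ 0\le j<L).$$
*Then every gradient $(\alpha,\sigma)$-response satisfies $\alpha\sigma\ge\beta^2L/10$. In particular, $\kappa_{\rm conv}\ge\beta^2L/10$.*

*Proof* Let $M=\nabla\Phi$. Theorem 2 shows that $\sigma>0$. Choose $\omega$ uniformly and put $u_j=\sum_{i<j}\omega_{i+1}w_{\omega|i}$. For $t>0$,
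$$\big|\Phi(tu_{j+1})-\Phi(tu_j)-t\omega_{j+1}\langle w_{\omega|j},M(tu_j)\rangle\big|\le\sigma t^2/2.$$
The linear term has mean zero, so $|\mathbb E\Phi(tu_L)-\Phi(0)|\le\sigma t^2L/2$. On the other hand, for $r>0$,
$$\frac{d}{dr}\Phi(ru_L)=\langle u_L,M(ru_L)\rangle\ge\langle u_L,k_\omega\rangle-\frac\alpha r\ge\beta L-\frac\alpha r.$$
Integrating over $[t,2t]$ and taking expectations gives $t\beta L-\alpha\le5\sigma t^2L/2$. Take $t=\beta/(5\sigma)$. The last assertion follows from Example 1. □

## 4 A skew-symmetric regularizer on a tree

We now show that monotone operators escape this obstruction. For $v\in\mathbb R^\Omega$, define
$$[v]_j=\Big(\sum_{J\in\mathcal T_j}v(J)^2\Big)^{1/2},\qquad[v]=\max_{0\le j\le L}[v]_j.$$
For $1\le j\le L$, let $\hat\jmath$ be $j$ minus the largest power of two dividing $j$. This is the dyadic indexing of partial sums used by Fenwick (1994). For $J\in\mathcal T_j$, let $\hat J$ be its ancestor in $\mathcal T_{\hat\jmath}$. Define
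$$T_0(x)=\ell\sum_{j=1}^L\ \sum_{J\in\mathcal T_j}\Big(x(J)\,\mathbf 1_J-\frac{x(J)^2}{x(\hat J)}\,\mathbf 1_{\hat J}\Big),\qquad x\in\Delta,\tag{6}$$
with $0/0=0$. Since $0\le x(J)\le x(\hat J)$, the operator $T_0$ is continuous.

**Theorem 3** *For all $x,y\in\Delta$,*
$$\langle T_0(x)-T_0(y),x-y\rangle\ge[x-y]^2,\qquad\langle T_0(x),y-x\rangle\le\ell^2.$$
*Consequently, on $\Delta$ with the norm $\max_I|v(I)|$, one has $\kappa_{\rm skew}\le\ell^2$, while every gradient $(\alpha,\sigma)$-response satisfies $\alpha\sigma\ge L/40$.*

*Proof* By continuity we may assume that $x$ and $y$ have positive coordinates. Let $v(\Omega)=0$, and put
$$p_J=\frac{x(J)}{x(\hat J)},\qquad\delta_J=v(J)-p_Jv(\hat J).$$
Differentiating (6) gives
$$\langle T_0'(x)v,v\rangle=\ell\sum_J\big(v(J)^2-2p_Jv(J)v(\hat J)+p_J^2v(\hat J)^2\big)=\ell\sum_J\delta_J^2.$$
Among the nodes of $\mathcal T_j$ with a common ancestor $\hat J$, the numbers $p_J$ sum to one, so their squares sum to at most one. The triangle inequality therefore gives
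$$[v]_j\le\Big(\sum_{J\in\mathcal T_j}\delta_J^2\Big)^{1/2}+[v]_{\hat\jmath}.$$
Iterating $j\mapsto\hat\jmath$ reaches zero in at most $\ell$ steps, and $[v]_0=0$. By the Cauchy–Schwarz inequality,
$$[v]^2\le\ell\sum_J\delta_J^2=\langle T_0'(x)v,v\rangle.$$
Integration along the segment from $y$ to $x$ proves the first inequality.

Each summand of (6) is orthogonal to $x$, so $\langle T_0(x),x\rangle=0$. Fix $\omega\in\Omega$ and put $q_j=x(\omega|j)$, a nonincreasing sequence in $[0,1]$. Discard the nonpositive contributions to $T_0(x)_\omega$ of the nodes $J$ that do not contain $\omega$. This gives
$$T_0(x)_\omega\le\ell\sum_{j=1}^Lq_j\Big(1-\frac{q_j}{q_{\hat\jmath}}\Big)\le\ell\sum_{j=1}^L(q_{\hat\jmath}-q_j).$$
The intervals $(\hat\jmath,j]$ of any one length are disjoint, and there are $\ell$ possible lengths. The last sum is thus at most $\ell$, which proves the second inequality.

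Since $\max_I|v(I)|\le[v]$, Proposition 1 gives $\kappa_{\rm skew}\le\ell^2$. For the lower bound, apply Lemma 1 to the vertices of $\Delta$, with $w_I=(\mathbf 1_{I+}-\mathbf 1_{I-})/2$ and $\beta=1/2$. □

## 5 The square-root gap

The simplex of Theorem 3 lies in dimension $2^L$. We now map it linearly into dimension $L^2$, preserving both bounds up to constants.

Fix an integer $b$ with $1\le b\le L$; the main case is $b=L$. Put $m=Lb$, write $k\in\mathbb R^m$ in blocks $k_0,\dots,k_{L-1}\in\mathbb R^b$, and use the norm
$$\|k\|=\max_{0\le j<L}|k_j|.\tag{7}$$
To each internal node $I$ we attach a unit vector $s_I\in\{\pm b^{-1/2}\}^b$. For $I\in\mathcal T_j$, let $w_I\in\mathbb R^m$ have $s_I$ in block $j$ and zeros elsewhere. Define
$$Ux=\sum_{I\text{ internal}}\big(x(I+)-x(I-)\big)w_I,\qquad K=U\Delta.\tag{8}$$
Thus $K$ is the convex hull of the points
$$k_\omega=\big(\omega_1s_{\omega|0},\ \omega_2s_{\omega|1},\ \dots,\ \omega_Ls_{\omega|(L-1)}\big),\qquad\omega\in\Omega.$$

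A *subtree* is a set $H$ of internal nodes that contains all prefixes of its elements. For $0\le j<L$, put
$$\Lambda_j(H)=\max_{|\theta|=1}\sum_{I\in H\cap\mathcal T_j}\langle\theta,s_I\rangle^2,\qquad e_j(H)=\big(\Lambda_j(H)-48\big)_+.$$
We choose the vectors $s_I$ by a union bound over subtrees, as in model-based compressed sensing (Baraniuk et al. 2010).

**Lemma 2** *The vectors $s_I$ can be chosen so that every subtree $H$ satisfies*
$$\sum_{j<L}e_j(H)\le\frac{48\,\#H}b.\tag{9}$$

*Proof* Choose all signs independently and uniformly. For $|\theta|=1$, the variable $X=\sqrt b\,\langle\theta,s_I\rangle$ satisfies $\mathbb Ee^{tX}\le e^{t^2/2}$. Averaging over a normal variable $t$ of variance $1/2$ gives $\mathbb Ee^{X^2/4}\le\sqrt2$.

Fix a $1/2$-net of the unit sphere of $\mathbb R^b$ with at most $5^b$ points. Take a subtree $H$ with $n\ge1$ nodes, a nonempty set $\mathcal J$ of levels that meet $H$, and net points $\theta_j$ for $j\in\mathcal J$. By Markov's inequality, the event
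$$\frac b4\sum_{j\in\mathcal J}\ \sum_{I\in H\cap\mathcal T_j}\langle\theta_j,s_I\rangle^2>3b\,\#\mathcal J+3n$$
has probability at most $2^{n/2}e^{-3b\#\mathcal J-3n}$. There are at most $4^n$ choices of $H$, by the Catalan bound, and at most $2^n$ choices of $\mathcal J$. The union of all these events therefore has probability at most
$$5e^{-3}\sum_{n\ge1}\big(8\sqrt2\,e^{-3}\big)^n<1.$$
Fix an outcome outside this union. Since $\Lambda_j(H)$ is at most four times the corresponding maximum over the net,
$$\sum_{j\in\mathcal J}\Lambda_j(H)\le48\,\#\mathcal J+48n/b.$$
Now take $\mathcal J=\{j:\Lambda_j(H)>48\}$, if this set is nonempty. □

Fix such vectors. The operator $T_0$ controls $[v]$, and we need to control $\|Uv\|$. The part left over is
$$Q(v)=\big(\|Uv\|^2-384\,[v]^2\big)_+,$$
which satisfies $Q(tv)=t^2Q(v)$ for all real $t$. The key step is that a convex function of small oscillation controls $Q$. We construct it as a supremum over martingales, following the method of Pisier (1975).

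**Lemma 3** *There is a continuous function $h:\Delta\to\mathbb R$, with oscillation at most $12000\,(L/b)\ell^2$, such that for all $x,y\in\Delta$ and $p\in[0,1]$,*
$$h((1-p)x+py)\le(1-p)h(x)+ph(y)-p(1-p)Q(x-y).\tag{10}$$

*Proof* Put $\rho=1/L$. Call a $\Delta$-valued martingale $(x_t)_{t\ge0}$ *admissible* if it is almost surely absorbed at a vertex in finite time, and $|x_t(I)-x_{t-1}(I)|\le\rho$ for all $t$ and $I$. We shall prove that every admissible martingale with a deterministic starting point satisfies
$$\mathbb E\sum_{t\ge1}Q(x_t-x_{t-1})\le3000\,(L/b)\,\ell^2.\tag{11}$$

*Step 1: (11) implies the lemma.* Starting at $(1-p)x+py$, run a nearest-neighbour martingale on a fine finite grid of the segment $[x,y]$ until it reaches an endpoint. It ends at $y$ with probability $p$. Since $Q$ is quadratic along the segment, the expected sum of $Q$ over its steps is $p(1-p)Q(x-y)$. Repeating such walks, by induction on the size of the support, shows that admissible martingales start from every point of $\Delta$.

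Let $B(x)$ be the supremum of the left side of (11) over admissible martingales starting at $x$. Concatenation gives
$$B((1-p)x+py)\ge(1-p)B(x)+pB(y)+p(1-p)Q(x-y).$$
Thus $B$ is concave and bounded, hence continuous on the relative interior of $\Delta$. If $c$ is the barycentre of $\Delta$, then $h(x)=-4B((x+c)/2)$ has the required properties.

*Step 2: splitting an increment.* Fix an admissible martingale, and write $\mathbb E_t$ for conditional expectation at time $t$. For an internal node $I$, put
$$\xi_t(I)=x_t(I+)-x_t(I-),\qquad a_t(I)=\xi_t(I)-\xi_{t-1}(I),$$
$$z_t(I)=\max\{\rho,x_0(I),\dots,x_t(I)\}.$$
Then $\xi_t(I)$ is a martingale, $|\xi_t(I)|\le x_t(I)\le z_t(I)$, and $z_t(I)\le2z_{t-1}(I)$. Call the nodes of $H_t=\{I:z_t(I)>\rho\}$ *heavy* at time $t$. The sets $H_t$ and $H_t^\eta=\{I\in H_t:z_t(I)>\eta\}$ are subtrees that increase with $t$. Define
$$N_{j,t}=\int_0^\infty e_j(H_t^\eta)\,d\eta,\qquad W_{j,t}=\sum_{I\in\mathcal T_j}\frac{a_t(I)^2}{z_{t-1}(I)}.$$
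We claim that
$$\Big|\sum_{I\in H_{t-1}\cap\mathcal T_j}a_t(I)s_I\Big|^2\le96\sum_{I\in\mathcal T_j}a_t(I)^2+2N_{j,t-1}W_{j,t}.\tag{12}$$
Write $N=N_{j,t-1}$. If $N=0$, then $\Lambda_j(H_{t-1})\le48$, and (12) follows. Otherwise put $\mu=N/48$. For $|\theta|=1$,
$$\sum_{I\in H_{t-1}\cap\mathcal T_j}\min\{z_{t-1}(I),\mu\}\,\langle\theta,s_I\rangle^2\le\int_0^\mu\Lambda_j(H_{t-1}^\eta)\,d\eta\le48\mu+N=2N.$$
The Cauchy–Schwarz inequality, together with $1/\min\{z,\mu\}\le1/\mu+1/z$, now gives (12).

For the remaining nodes, let $\tau_I$ be the first time at which $I$ is heavy, possibly infinite. The process
$$Y_t=\sum_{I\notin H_0}\xi_{t\wedge\tau_I}(I)\,w_I$$
is a bounded martingale with increments $\sum_{I\notin H_{t-1}}a_t(I)w_I$. Since $\sum_{I\in\mathcal T_j}a_t(I)^2\le2[x_t-x_{t-1}]^2$, inequality (12) yields
$$Q(x_t-x_{t-1})\le4\sum_{j<L}N_{j,t-1}W_{j,t}+2|Y_t-Y_{t-1}|^2.\tag{13}$$

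*Step 3: the heavy nodes.* Fix an internal node and omit it from the notation. Doob's maximal inequality gives
$$\mathbb P_r\Big(\sup_{t\ge r}x_t>\eta\Big)\le x_r/\eta.\tag{14}$$
Integrating in $\eta$, we obtain
$$\mathbb E_r(z_\infty-z_r)\le x_r\ln L,\qquad\mathbb E\big[z_\infty\mathbf 1_{\{z_\infty>\rho\}}\big]\le x_0(1+\ln L).\tag{15}$$
For $n>r$, summation by parts gives
$$\sum_{t=r+1}^n\frac{\xi_t^2-\xi_{t-1}^2}{z_{t-1}}\le\frac{\xi_n^2}{z_n}+\sum_{t=r+1}^n\xi_t^2\Big(\frac1{z_{t-1}}-\frac1{z_t}\Big)\le x_n+2(z_n-z_r).$$
Also $\mathbb E_{t-1}a_t^2=\mathbb E_{t-1}(\xi_t^2-\xi_{t-1}^2)$. Take conditional expectations and sum over the nodes of one level, whose masses add up to one. The result is
$$\mathbb E_r\sum_{t>r}W_{j,t}\le1+2\ln L\le2\ell.$$
The process $N_{j,t}$ is adapted and nondecreasing. With $N_{j,-1}=0$, it follows that
$$\mathbb E\sum_{t\ge1}N_{j,t-1}W_{j,t}=\sum_{r\ge0}\mathbb E\Big[(N_{j,r}-N_{j,r-1})\,\mathbb E_r\sum_{t>r}W_{j,t}\Big]\le2\ell\,\mathbb EN_{j,\infty}.$$
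By (9) and (15),
$$\sum_{j<L}\mathbb EN_{j,\infty}\le\frac{48}b\,\mathbb E\sum_{I\in H_\infty}z_\infty(I)\le\frac{48L}b(1+\ln L)\le96\,\frac Lb\,\ell.$$
Hence the first term on the right of (13) contributes at most $768(L/b)\ell^2$ to (11).

*Step 4: the remaining nodes.* Orthogonality of martingale increments gives
$$\mathbb E\sum_t|Y_t-Y_{t-1}|^2\le\mathbb E|Y_\infty|^2.$$
A node that never becomes heavy has final mass zero, because $x_\infty$ is a vertex. A node of $H_\infty\setminus H_0$ satisfies $|\xi_{\tau_I}(I)|\le2\rho$. Put
$$A_{j,t}=\rho\,\#(H_t\cap\mathcal T_j),\qquad A=\max_{j<L}A_{j,\infty}.$$
Then $\#H_\infty\le LA/\rho$, and (9) gives
$$|Y_\infty|^2\le4\rho\sum_{j<L}\Lambda_j(H_\infty)A_{j,\infty}\le192\Big(A+\frac LbA^2\Big).\tag{16}$$

We bound $A$ by the classical energy argument (Garsia 1973). Fix $j$ and let $\zeta_t=A_{j,t}-A_{j,t-1}$, with $A_{j,-1}=0$. By (14),
$$\mathbb E_r\sum_{t\ge r}\zeta_t\le\sum_{I\in\mathcal T_j}x_r(I)=1.$$
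Successive conditioning therefore shows that
$$\mathbb EA_{j,\infty}^\ell\le\ell!\ \mathbb E\sum_{t_1\le\dots\le t_\ell}\zeta_{t_1}\cdots\zeta_{t_\ell}\le\ell!.$$
Thus $\mathbb EA^\ell\le L\,\ell!\le(2\ell)^\ell$. Since $\ell\ge2$, we get $\mathbb EA\le2\ell$ and $\mathbb EA^2\le4\ell^2$. By (16), the second term on the right of (13) contributes at most $1920(L/b)\ell^2$. Together with Step 3, this proves (11). □

**Theorem 4** *Let $L\ge2$, $1\le b\le L$ and $m=Lb$, and give $\mathbb R^m$ the norm (7). There is a polytope $K\subset\mathbb R^m$ of diameter $2$ with the following properties.*

(i) *Some smooth operator $T:K\to\mathbb R^m$ satisfies (3) with $S=5\cdot10^4\,(L/b)\ell^2$. Hence $\varphi(x,y)=\langle T(x),y\rangle$ is a skew-symmetric regularizer with $\kappa(\varphi)\le S$.*

(ii) *Every gradient $(\alpha,\sigma)$-response satisfies $\alpha\sigma\ge L/10$. In particular, $\kappa_{\rm conv}\ge L/10$.*

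*Proof* Take the polytope (8), with the vectors of Lemma 2. Every $k_\omega$ has norm one, and its first block takes two opposite values, so $D=2$. We have $\|w_I\|_*=1$ and $\omega_{j+1}\langle w_{\omega|j},k_\omega\rangle=1$. Thus (ii) follows from Lemma 1.

For (i), take $h$ from Lemma 3, and let $k$ lie in the relative interior $\operatorname{ri}K$. Apply Theorem 1 on the fibre $\{x\in\Delta:Ux=k\}$ to the bifunction
$$384\langle T_0(x),y-x\rangle+h(y)-h(x).$$
We obtain a point $x^k$ of the fibre that minimizes over the fibre the convex function
$$f_k(y)=384\langle T_0(x^k),y\rangle+h(y).$$
The function $k'\mapsto\min\{f_k(y):y\in\Delta,\ Uy=k'\}$ is finite and convex on $K$. It has a subgradient $\theta(k)$ at $k$, which we choose in the linear space parallel to $K$. Hence
$$f_k(y)-f_k(x^k)\ge\langle\theta(k),Uy-k\rangle,\qquad\forall y\in\Delta.$$
Apply this at $x^k+p(y-x^k)$, use (10), and let $p\downarrow0$. We obtain
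$$\langle\theta(k),Uy-k\rangle\le384\langle T_0(x^k),y-x^k\rangle+h(y)-h(x^k)-Q(y-x^k).\tag{17}$$
By Theorem 3 and Lemma 3, it follows that
$$\langle\theta(k),k'-k\rangle\le S_0:=12384\,(L/b)\ell^2,\qquad\forall k'\in K.$$
For $k,k'\in\operatorname{ri}K$, put $v=x^k-x^{k'}$. Use (17) for $k$ with $y=x^{k'}$ and for $k'$ with $y=x^k$, and add. This gives
$$\langle\theta(k)-\theta(k'),k-k'\rangle\ge384[v]^2+2Q(v)\ge\|Uv\|^2=\|k-k'\|^2.$$

It remains to smooth $\theta$. A monotone map on an open subset of a finite-dimensional space is locally bounded and continuous almost everywhere (Rockafellar and Wets 1998, Chap. 12). Let $\chi$ be a smooth probability density on the affine hull of $K$, compactly supported in $\operatorname{ri}K$. Then
$$T(k)=2\int\theta\Big(\frac{k+c}2\Big)\chi(c)\,dc$$
is smooth on a relative neighbourhood of $K$. Apply the two inequalities for $\theta$ at $(k+c)/2$ and $(k'+c)/2$, and integrate in $c$. This gives (3) with the constant $4S_0\le S$. Proposition 1 completes the proof. □

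**Theorem 5** *For every $m\ge4$, the bounds (2) hold, where the supremum runs over all norms on $\mathbb R^m$ and all compact convex sets with more than one point.*

*Proof* The upper bound is (5). For the lower bound, apply Theorem 4 with $L=b=\lfloor\sqrt m\rfloor$. If $L^2<m$, append a block of zero coordinates and include it in the maximum (7). This changes neither $\kappa_{\rm skew}$ nor $\kappa_{\rm conv}$. Since $L\ge\sqrt m/2$ and $\ell\le\log_2m$,
$$\frac{\kappa_{\rm conv}}{\kappa_{\rm skew}}\ge\frac L{5\cdot10^5\,\ell^2}\ge\frac{\sqrt m}{10^6(\log_2m)^2}.\qquad\square$$

**Remark 2** For every $b$ between $1$ and $L$, the polytope of Theorem 4 satisfies $D\sqrt{m\kappa_{\rm skew}}=O(L\ell)$ and $\kappa_{\rm conv}\ge L/10$. So the first inequality in (5) is sharp up to a factor $O(\log m)$ throughout this family, which begins with the cube at $b=1$.

## 6 Application to Becker's household behavior theory

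In the model of Becker (1965), different uses of time carry different returns. Suppose that a household divides one unit of time among the activities $\omega\in\Omega$. The nodes are nested categories, such as weekdays, weekday evenings and so on. Thus $x(I)$ is the time given to category $I$. The returns per unit of time form a vector $u\in\mathbb R^\Omega$.

Following Cruz Neto et al. (2022), let $g_x(y)$ and $C_x(y)$ be the utility and the cost of the allocation $y$ for a household with experience $x$. The advantage of moving from $x$ to $y$ is
$$\mathcal A_u(x,y)=g_x(y)-g_x(x)+\langle u,y-x\rangle.$$
We assume that $-\mathcal A_0\in\mathcal F$. An allocation $x$ is a *weak stationary trap* if
$$\mathcal A_u(x,y)\le C_x(y)-C_x(x),\qquad\forall y\in\Delta.$$
We call $x$ an *$\alpha$-desire* if $\mathcal A_u(x,y)\le\alpha$ for all $y\in\Delta$. A rule $u\mapsto x(u)$ has *volatility* at most $\sigma$ if adding $\varepsilon$ to the returns of all activities in one category never changes the time in any category by more than $\sigma|\varepsilon|$.

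**Corollary 1** *Let $\alpha>0$.*

(i) *With the experience-dependent cost $C_x(y)=\alpha\ell^{-2}\langle T_0(x),y\rangle$, there is exactly one weak stationary trap for each $u$. It is an $\alpha$-desire, and its volatility is at most $\ell^2/\alpha$.*

(ii) *Let $g=0$, and suppose that the household always maximizes $\langle u,y\rangle-C(y)$, for some cost $C:\Delta\to\mathbb R$ independent of experience. If its choice is always an $\alpha$-desire and has volatility at most $\sigma$, then $\sigma\ge L/(40\alpha)$.*

*Proof* Use the norm $\max_I|v(I)|$. In (i), the traps are the solutions of (1) with $F=-\mathcal A_u$, $\varphi(x,y)=\langle T_0(x),y\rangle$ and $\lambda=\alpha/\ell^2$. Replacing $u$ by $u+\varepsilon\mathbf 1_I$ changes $F$ by at most $|\varepsilon|$ in the distance $d$. The assertion follows from Theorem 1, Theorem 3 and Proposition 1.

For (ii), the dual norm of $u$ is the least value of $\sum_I|\varepsilon_I|$ over all decompositions $u=\sum_I\varepsilon_I\mathbf 1_I$. Hence the household's rule is an $(\alpha,\sigma)$-response. By Example 1 it is a gradient response, and Theorem 3 applies. □

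Adding one constant to all unit costs makes them positive without changing the traps. In (6), the first term raises the unit cost of categories that have been heavily used. The second grants a credit to the surrounding category, which is larger when its time is more concentrated.

For a deep hierarchy, a household with these costs comes as close to its desires as a household that maximizes a fixed objective, and its worst-case volatility is smaller by a factor of order at least $L/\log^2L$. The comparison is asymptotic in $L$, and the constants have not been optimized.

## 7 Conclusion

Measured by the product of bias and sensitivity, the largest advantage of skew-symmetric over convex regularization in $\mathbb R^m$ is $m^{1/2+o(1)}$. No solution rule has an advantage of larger order than $\sqrt m$. The abstract framework of Cruz Neto et al. (2022) therefore contains regularizers that no convex penalty can replace.

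A factor of order $\log^2m$ remains between the two bounds in (2). The polytope of Theorem 4 comes from a probabilistic argument, and we give no efficient way to evaluate its regularizer. We also leave open the largest gap when $K$ is required to be the unit ball of the norm.
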